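# Every Vague Prior Leads to Kneser–Ney Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kneser–Ney smoothing subtracts one constant from every count and builds its lower-order models from numbers of distinct contexts. Existing justifications assume the form of the estimator, a power law, or a prior designed to produce one. We derive both features without these assumptions. Take any prior that leaves each log-linear weight of an N-gram source uncertain by about $\sigma$, such as an arbitrary source with Gaussian noise on its weights. We prove that the backoff probabilities of the Bayes predictor are, at every order, those of Kneser–Ney with one added parameter per order. Averaged over a long logarithmic range of sample sizes, the error is $\mathcal O(N/\sigma)$ times the fraction of distinct N-grams in the sample. This holds for every vocabulary size and every tail, and the factor $1/\sigma$ in the underlying bound is sharp. Up to an explicit term for backoff mass that lands on seen words, Kneser–Ney competes with an oracle that knows the prior and picks the best backoff model, and any backoff estimator that does so is close to it. We also prove a corresponding guarantee for Partial Low-Rank backoff.

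## 1 Introduction

An N-gram model predicts a word from the $N-1$ words before it. Most N-grams never occur in training, so smoothing largely decides the quality of the model. The comparison of Chen and Goodman (1999) favored the method of Kneser and Ney (1995), which makes two unusual choices. It subtracts the same constant from every positive count. When it backs off, it weighs a word by the number of distinct contexts that the word has followed, rather than by its frequency.

The known explanations put much of the answer in their premises. Kneser and Ney take absolute discounting as given. Teh (2006) and Goldwater et al. (2006) obtain the method as an approximation under Pitman–Yor priors, whose prediction rule already contains the discount. Without contexts, absolute discounting is justified for power-law tails (Ohannessian and Dahleh, 2012) and Gibbs-type priors (Arbel and Favaro, 2021), and it attains adaptive minimax rates (Falahatgar et al., 2017). In log-linear models, the posterior mode under a Gaussian prior discounts each count in proportion to its own weight (Chen and Rosenfeld, 2000). Goodman (2004) made that discount constant by choosing an exponential prior.

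Falahatgar, Ohannessian, Orlitsky and Pichapati (2020) proposed to explain Kneser–Ney through competitive estimation (Orlitsky and Suresh, 2015). They studied an oracle that knows the support size, and derived backoff approximately when all contexts share one power-law tail. They also introduced Partial Low-Rank backoff and conjectured stronger competitivity for it. Since then, Han et al. (2025) have found the non-contextual competitive rate up to logarithms, listing N-grams as an open direction. Feder et al. (2026) have analyzed a particular multiplicative prior on Zipf sources.

This paper shows that uncertainty on the logarithmic scale is enough to produce Kneser–Ney. The results are these:

- In Section 3, one estimator that does not know the prior competes with backoff estimators that do. The bounds hold for every order and contain neither the vocabulary size nor the number of contexts.
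- In Section 4, a variance identity shows that the Bayes discounts of seen grams concentrate at one number, the growth exponent of the number of types. Continuation counts follow from it.
- In Section 5, factorizing the indicator matrix competes with the best low-rank backoff. This proves a smoothed form of the conjecture above.
- In Section 6, a plain Gaussian prior gives the customary discount $3/4$, and backing off to word frequencies is far worse than Kneser–Ney.

The method borrows from spin glass theory. Ghirlanda and Guerra (1998) combined a random perturbation, integration by parts and averaging over a parameter to force identities on a general Gibbs measure. Ruzmaikina and Aizenman (2005) showed that invariance under independent increments forces mixtures of exponential intensities. Ruelle (1987) described centered Gaussian hierarchies by Poisson–Dirichlet cascades. Our proofs are finite-sample and use none of these results.

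## 2 Preliminaries

The data are $n$ independent pairs from $p(x,y)=\pi_xP_{xy}$, with context $x\in[k]^{N-1}$ and word $y\in[k]$. All constants hidden in $\mathcal O(\cdot)$ are absolute, as is $c>0$.

For $1\le\ell\le N$, a *level-$\ell$ context* is a string $h$ of $\ell-1$ words, identified with the event that $x$ ends in $h$. A *level-$\ell$ gram* $hy$ is the event that $x$ ends in $h$ and the next word is $y$. These events form partitions $\mathcal H_\ell$ and $\mathcal U_\ell$. The cells of the $2N$ partitions are *nodes*. A node $v$ has probability $p_v$ and count $C_v$, and is *seen* if $C_v>0$. The *children* of a level-$\ell$ gram are the level-$(\ell+1)$ grams inside it.

**Vague priors** Every positive source can be written as
$$p(x,y)\propto\exp\Big(\sum_{v\ni(x,y)}\xi_v\Big).$$
A prior on $\xi$ is *$\sigma$-vague* if it has a density $e^{-V}$, with $V$ twice continuously differentiable and
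$$\partial_v^2V\le\sigma^{-2}\quad\text{for every node }v.$$
We also require $(\partial_vV)^2$ and $|\partial_v^2V|$ to have finite means.

The main example is $\xi=\xi^0+\sigma g$, where $\xi^0$ is arbitrary and $g$ is standard Gaussian. The center $\xi^0$ may also be bounded, random and independent of $g$, such as a fixed source with randomly permuted columns. Any Gaussian prior with covariance at least $\sigma^2I$ qualifies too. The width $\sigma$ need not grow with $k$ or $n$.

Expectations are over both prior and data, and a bar denotes a posterior mean. The risk of an estimator $Q$, whose rows sum to at most one, is
$$r_n(Q)=\mathbb E\sum_{x,y}\pi_xP_{xy}\log\frac{P_{xy}}{Q_{xy}}.$$
We also write $\mathrm{Hel}^2(Q,Q')=\mathbb E\sum_{x,y}\pi_x\big(\sqrt{Q_{xy}}-\sqrt{Q'_{xy}}\big)^2$.

**Backoff estimators** A backoff estimator chooses a weight $f(u)\ge0$ for each seen gram $u$, and for a level-0 symbol $\varnothing$ that stands for a new word. It also chooses $\gamma(h)\ge0$ for each seen context, with $\gamma=1$ on unseen contexts. These choices may depend arbitrarily on the data and the prior.

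The *candidates* for $x$ are $\varnothing$ and the seen grams $hy$ with $h$ a suffix of $x$. If $h_j$ is the level-$j$ suffix of $x$, a level-$\ell$ candidate has weight
$$w(x,u)=f(u)\prod_{j>\ell}\gamma(h_j).$$
A candidate is *shadowed* if a longer candidate ends in the same word, and $\varnothing$ is shadowed if every word is seen. Then $Q_{xy}$ is the weight of the unshadowed candidate ending in $y$. Unseen words share $w(x,\varnothing)$ equally. Katz, Jelinek–Mercer, Witten–Bell and modified Kneser–Ney smoothing all have this form.

The *overlap* of $Q$ is the backoff mass that lands on words already accounted for:
$$\mathrm{ov}(Q)=\mathbb E\sum_x\pi_x\sum_{u\text{ shadowed}}w(x,u).$$
We call $Q$ *interpolated* if $\gamma(h)$, $f(\varnothing)$ and $\sum_yf(hy)$ are always at most one. In that case $\mathrm{ov}(Q)\le N$.

We call $Q$ an *escape rule*, after Cleary and Witten (1984), if $f(\varnothing)=1$ and $\gamma(h)+\sum_yf(hy)=1$ for all $h$. Such a rule walks from long contexts to short ones, and at each it emits a seen word or escapes. Let $Q^*$ be the escape rule of least risk, given explicitly in Section 4, and let $\omega_n=\mathrm{ov}(Q^*)$.

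**Kneser–Ney** Let $b_u=C_u$ at level $N$. At lower levels let $b_u$ be the *continuation count*, the number of seen children of $u$. Let $d_h$ be the number of distinct words seen after $h$, and let $h^-$ be $h$ without its oldest word. For seen $h$,
$$Q_\ell(y|h)=\frac{(b_{hy}-\alpha_\ell)_++(\alpha_\ell d_h-\beta_\ell)\,Q_{\ell-1}(y|h^-)}{\sum_{y'}b_{hy'}-\beta_\ell}.\tag{1}$$
For unseen $h$, $Q_\ell(y|h)=Q_{\ell-1}(y|h^-)$. The base $Q_0$ is uniform on unseen words, or zero if there are none. Set $Q^{\mathsf{KN}}=Q_N$. The *textbook* estimator is the case $\beta_\ell=0$.

For a partition $\mathcal V$, let $S$ be its set of seen cells, $D=|S|$, and $\Phi$ the number of cells seen exactly once. Put $\hat\tau(\mathcal V)=\Phi/D$, the index estimate used by Ohannessian and Dahleh (2012). At level $\ell$ take $(\mathcal V_0,\mathcal V_1,\mathcal V_2)=(\mathcal H_\ell,\mathcal U_\ell,\mathcal U_{\ell+1})$, with the convention $\hat\tau(\mathcal U_{N+1})=1$. Given a margin $\eta\in(0,\frac12]$, set
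$$s_i=(1-2\eta)\min_{j\ge i}\hat\tau(\mathcal V_j)+i\eta,\qquad\alpha_\ell=\frac{s_1}{s_2},\qquad\beta_\ell=\frac{s_0}{s_2}.\tag{2}$$

## 3 Competitivity of Kneser–Ney

For each partition $\mathcal V$, define
$$z_n=\mathbb ED,\qquad\tau_n=\frac{n(z_{n+1}-z_n)}{z_n},\qquad\Delta_n=\frac{z_n}{\sigma^2}+nz_{n+1}(\tau_{n+1}-\tau_n).$$
The number $\tau_n\in[0,1]$ is the local exponent in Heaps' law, that is, the slope of $\log z_n$ against $\log n$. Let $Z_n=z_n(\mathcal U_N)$ be the expected number of distinct N-grams. Discounting moves a mass of order $Z_n/n$, so this is the scale on which we compare smoothing methods. Our error term is
$$\delta_n=\frac{NZ_n}{n}\Big(\eta+\frac{\varepsilon_n^2+1/Z_n}{\eta}\Big),\qquad\varepsilon_n^2=\frac1{NZ_n}\sum_{\mathcal V}\Delta_n(\mathcal V).$$
The quantity $\varepsilon_n$ is $\mathcal O(1/\sigma)$ unless some exponent is rising quickly. Since the exponents stay in $[0,1]$, this cannot happen often.

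**Proposition 1** *Let $L=\sum_{n=n_1}^{n_2}1/n$. For every $\sigma$-vague prior,*
$$\frac1L\sum_{n=n_1}^{n_2}\frac{\varepsilon_n^2}{n}\le\frac4{\sigma^2}+\frac4L.$$
*In particular, if $\eta=\sigma^{-1}+L^{-1/2}\le\frac12$ and $Z_{n_1}\ge\sigma^2$, the same weighted average of $\delta_n/(Z_n/n)$ is at most $6N\eta$.*

All proofs are in Appendix A.

**Basic competitivity** Consider an oracle that knows the prior. In the main example it knows the entire unperturbed source. It may tune every backoff weight separately.

**Theorem 2** *For all $N,k,n$, every $\sigma$-vague prior and every backoff estimator $Q$,*
$$r_n(Q^{\mathsf{KN}})\le r_n(Q)+\mathrm{ov}(Q)+\mathcal O(\delta_n).$$
*The term $\mathrm{ov}(Q)$ can be dropped if $Q$ is an escape rule.*

For $N=1$, every estimator that treats unseen words alike is dominated by an escape rule. Absolute discounting is therefore nearly Bayes among all such estimators, simultaneously for all vague priors.

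**Stronger competitivity** The oracle might choose a large overlap in order to profit from renormalization. It gains little when $\omega_n$ is small, and it pays for every departure from Kneser–Ney.

**Theorem 3** *Under the same conditions,*
$$r_n(Q^{\mathsf{KN}})+\tfrac12\mathrm{Hel}^2(Q,Q^{\mathsf{KN}})\le r_n(Q)+6\,\omega_n\log\Big(e+\frac{\mathrm{ov}(Q)}{\omega_n}\Big)+\mathcal O(\delta_n).$$
*Moreover, $\omega_n\le2\,\mathrm{ov}(Q^{\mathsf{KN}})+\mathcal O(\delta_n)$.*

When the two error terms are $o(Z_n/n)$, Kneser–Ney is optimal on that scale, and any other optimal backoff estimator agrees with it on that scale. Theorems 2 and 3 also hold for the textbook estimator if $\frac1n\mathbb E\sum_{h\text{ seen}}1/d_h$ is added to $\delta_n$.

**Sharpness** If $\varepsilon_n=\mathcal O(1/\sigma)$, $Z_n\ge\sigma^2$ and $\eta=1/\sigma$, then $\delta_n=\mathcal O(NZ_n/(\sigma n))$. No estimator improves this dependence on $\sigma$.

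**Theorem 4** *Let $N=1$ and $\sigma\ge2$. For all large $n$ there are a vocabulary and a prior $\xi^0+\sigma g$, with $Z_n\ge n/3$ and $\varepsilon_n\le2/\sigma$, such that every estimator $Q$ satisfies*
$$r_n(Q)\ge r_n(Q^*)+\frac c\sigma\cdot\frac{Z_n}n$$
*under some relabeling of the prior.*

## 4 From Vague Priors to Classical Backoff

The contextual Good–Turing formula of Falahatgar et al. (2020) is a posterior mean given one column of counts. We condition on all the data and impose no form on the predictor. Define the *Bayes discount* of a node by
$$a_v=C_v-n\bar p_v.$$
In principle it depends on $v$, on the whole sample and on every detail of the prior. In fact it is nearly constant.

**Theorem 5** *For every $\sigma$-vague prior and each of the $2N$ partitions,*
$$\mathbb E\sum_{v\in S}(a_v-\tau_n)^2\le\Delta_n.$$

This explains absolute discounting. To obtain backoff, draw the next pair from $\bar p$. Let $R_u/n$ be the probability that $u$ is its longest seen gram. Let $U_h/n$ be the probability that its context ends in $h$ and its word has not been seen after $h$. The count of a node is the sum of the counts of its seen parts, so the counts cancel:
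$$R_u=\sum_{v\text{ seen child of }u}a_v-a_u,\qquad U_h=\sum_{y:\,hy\text{ seen}}a_{hy}-a_h.\tag{3}$$
At level $N$, we regard the $C_u$ sample points in $u$ as its seen children, each with $a_v=1$.

By Theorem 5, the terms of each sum in (3) are nearly equal. What matters is how many terms there are, namely $b_u$ and $d_h$. This is why continuation counts replace frequencies.

To state this precisely, let $T_h=U_h+\sum_yR_{hy}$ and
$$q_h^*=\big((R_{hy})_y,\;U_h\big)/T_h.$$
This is the Bayes law for emitting a seen word or escaping, given that the walk has reached $h$. It is arbitrary if $T_h=0$. Appendix A.3 shows that these laws define $Q^*$. Let $\hat q_h$ be the corresponding law in (1), proportional to $\big((b_{hy}-\alpha_\ell)_y,\ \alpha_\ell d_h-\beta_\ell\big)$, where $y$ ranges over the words seen after $h$.

**Theorem 6** *For every $\sigma$-vague prior,*
$$\mathcal E:=\frac1n\,\mathbb E\sum_{h\text{ seen}}T_h\,\mathrm{KL}(q_h^*\|\hat q_h)=\mathcal O(\delta_n).$$

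The parameter $\beta_\ell$ comes from the term $a_h$ in (3), since contexts are discounted just as grams are. It acts as a negative Pitman–Yor strength, like the one in the fragmentation of Poisson–Dirichlet laws (Pitman, 1999).

## 5 Partial Low-Rank Backoff

Let $N=2$ and allow any number $K$ of contexts, since nothing above uses $K=k$. Kneser–Ney backs off to a rank-one fit of the indicator matrix $B_{xy}=\mathbf 1\{C_{xy}>0\}$, as Parikh et al. (2013) observed. Partial Low-Rank backoff uses rank $m$ instead.

Let $\mathcal G_m$ be the set of products $WH$ of row-stochastic $K\times m$ and $m\times k$ matrices. A *rank-$m$ backoff estimator* is arbitrary on seen pairs and equals $\gamma(x)G_{xy}$ on unseen pairs, for some $G\in\mathcal G_m$. All choices may depend on the data and the prior. Its overlap is $\mathrm{ov}(Q)=\mathbb E\sum_{x,y}\pi_x\gamma(x)G_{xy}B_{xy}$.

Let $D=\sum B_{xy}$ and $q_y=(b_y+1)/(D+k)$, and choose
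$$\hat G\in\arg\max_{G\in\mathcal G_m}\sum_{x,y}B_{xy}\log(G_{xy}+\eta q_y).$$
Define $Q^{\mathsf{PLR}}$ by (1) at level 2, with $(\hat G_{xy}+\eta q_y)/(1+\eta)$ in place of $Q_1(y)$.

**Theorem 7** *Let $\xi=\xi^0+\sigma g$ with $\xi^0$ arbitrary, and let $1/\sigma\le\eta\le\frac12$. Put $M=m(K+k)\log(nkm\sigma)$. For every rank-$m$ backoff estimator $Q$,*
$$r_n(Q^{\mathsf{PLR}})\le r_n(Q)+\mathrm{ov}(Q)+\mathcal O\Big(\log\frac m\eta\Big)\Big(\delta_n+\frac{\sqrt{Z_nM}+M}n\Big).$$

The source need not have low rank. The theorem concerns the exact maximizer $\hat G$, and makes no claim about the convergence of multiplicative updates.

## 6 A Worked Example

Take $N=2$ and $K=k$, with independent centered Gaussian weights $\xi=\sigma g$. Let $n=\lfloor k^2e^{-3\sigma^2/4}\rfloor$ and $\eta=1/\sigma$.

**Proposition 8** *For all large $\sigma$ and all $k\ge k_0(\sigma)$, we have $\tau_n(\mathcal U_2)=\frac34+\mathcal O(1/\sigma)$. Every interpolated estimator $Q$ satisfies*
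$$r_n(Q^{\mathsf{KN}})\le r_n(Q)+\mathcal O\Big(\frac1\sigma\Big)\frac{Z_n}n.$$
*If $Q$ also backs off to word frequencies, $f(y)=C_y/n$, then*
$$r_n(Q)\ge r_n(Q^{\mathsf{KN}})+c\,\sigma^2\,\frac{Z_n}n.$$
*Both statements also hold for the textbook estimator.*

Here the overlap is negligible, and no tuning of the other weights can compensate for using frequencies in place of continuation counts.

## 7 Conclusion

Constant discounts, continuation counts and the use of the indicator matrix all follow from one variance identity, valid for every vague prior. The guarantees are averages over the prior and are informative for large $\sigma$. They are not worst-case bounds for each fixed source. They also leave open how much renormalization can gain when the overlap is comparable to $Z_n/n$.

## References

Arbel, J. and Favaro, S. (2021). Approximating predictive probabilities of Gibbs-type priors. *Sankhyā A*, 83.

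Chen, S. F. and Goodman, J. (1999). An empirical study of smoothing techniques for language modeling. *Computer Speech & Language*, 13(4).

Chen, S. F. and Rosenfeld, R. (2000). A survey of smoothing techniques for ME models. *IEEE Trans. Speech and Audio Processing*, 8(1).

Cleary, J. G. and Witten, I. H. (1984). Data compression using adaptive coding and partial string matching. *IEEE Trans. Communications*, 32(4).

Falahatgar, M., Ohannessian, M. I., Orlitsky, A., and Pichapati, V. (2017). The power of absolute discounting: all-dimensional distribution estimation. In *NIPS*.

Falahatgar, M., Ohannessian, M. I., Orlitsky, A., and Pichapati, V. (2020). Towards competitive N-gram smoothing. In *AISTATS*.

Feder, M., Fogel, Y., Shoshani, I., and Urbanke, R. (2026). A layered simplex architecture for large alphabets. arXiv:2608.19908.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. *J. Phys. A*, 31.

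Goldwater, S., Griffiths, T. L., and Johnson, M. (2006). Interpolating between types and tokens by estimating power-law generators. In *NIPS 18*.

Goodman, J. (2004). Exponential priors for maximum entropy models. In *HLT-NAACL*.

Han, Y., Niles-Weed, J., Shen, Y., and Wu, Y. (2025). Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355.

James, L. F., Lijoi, A., and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.*, 36.

Kneser, R. and Ney, H. (1995). Improved backing-off for m-gram language modeling. In *ICASSP*.

Ohannessian, M. I. and Dahleh, M. A. (2012). Rare probability estimation under regularly varying heavy tails. In *COLT*.

Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: Why is Good–Turing good. In *NIPS*.

Parikh, A. P., Saluja, A., Dyer, C., and Xing, E. P. (2013). Language modeling with power low rank ensembles. arXiv:1312.7077.

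Pitman, J. (1999). Coalescents with multiple collisions. *Ann. Probab.*, 27.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 108.

Ruzmaikina, A. and Aizenman, M. (2005). Characterization of invariant measures at the leading edge for competing particle systems. *Ann. Probab.*, 33.

Teh, Y. W. (2006). A hierarchical Bayesian language model based on Pitman–Yor processes. In *COLING-ACL*.

## A Deferred Proofs

Write $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. We use the elementary inequalities
$$(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}b,\qquad as\le\mathrm{kl}(a,b)+b(e^s-1)\quad(s\in\mathbb R).\tag{4}$$

### A.1 Proofs of Theorem 5 and Proposition 1

Let $A_v=\partial_vV$. Integration by parts (Stein's identity) gives
$$\mathbb E[A_vF(\xi)]=\mathbb E[\partial_vF(\xi)]\tag{5}$$
whenever $F$ is continuously differentiable and $F$, $\partial_vF$ and $A_vF$ are integrable. The probability $F$ of a fixed ordered sample satisfies $\partial_vF=(C_v-np_v)F$. Hence
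$$a_v=\mathbb E[A_v\mid\text{data}].\tag{6}$$

Put $\mu_v=1-(1-p_v)^n$ and $\nu_{n,v}=np_v(1-p_v)^n\le\mu_v$. Summing over the partition gives $\sum\mathbb E\mu_v=z_n$ and $\sum\mathbb E\nu_{n,v}=\tau_nz_n$. In particular, $\tau_n\in[0,1]$. Since $\partial_vp_v=p_v(1-p_v)$,
$$\partial_v\mu_v=\nu_{n,v},\qquad\partial_v\nu_{n,v}=\nu_{n,v}\big(1-(n+1)p_v\big)=n(\nu_{n+1,v}-\nu_{n,v}).$$
Apply (5) to $\mu_v$, to $A_v\mu_v$ and to $\nu_{n,v}$. This yields
$$\mathbb E\sum_SA_v=\tau_nz_n,\qquad\mathbb E\sum_SA_v^2=\mathbb E\sum_S\partial_v^2V+n(\tau_{n+1}z_{n+1}-\tau_nz_n).$$
Using $\tau_n^2z_n=n\tau_n(z_{n+1}-z_n)$, we obtain the identity
$$\mathbb E\sum_{v\in S}(A_v-\tau_n)^2=\mathbb E\sum_{v\in S}\partial_v^2V+nz_{n+1}(\tau_{n+1}-\tau_n).\tag{7}$$
The right side is at most $\Delta_n$. Theorem 5 follows from (6) and Jensen's inequality.

If $\xi=\xi^0+\sigma g$ with $\xi^0$ fixed, then $A_v=g_v/\sigma$ and the right side equals $\Delta_n$. Thus
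$$\Delta_n=\min_s\mathbb E\sum_{v\in S}(g_v/\sigma-s)^2,\quad\text{attained at }s=\tau_n.\tag{8}$$

For Proposition 1, note that $\Delta_n\ge0$ and $z_n\le z_{n+1}\le2z_n\le2Z_n$. Therefore
$$\frac{\Delta_n}{nZ_n}\le\frac{2\Delta_n}{nz_{n+1}}\le\frac2{n\sigma^2}+2(\tau_{n+1}-\tau_n).$$
The sum over $n$ is at most $2L/\sigma^2+2$. Summing over the $2N$ partitions proves the first claim. The second follows because the average of $\varepsilon_n^2$ is at most $4\eta^2$, and $1/Z_n\le\eta^2$. ∎

### A.2 Proof of Theorem 6

We first show that the exponents can be estimated and are almost ordered.

**Lemma 9** *(a) For each partition, $\mathbb E[D(\hat\tau-\tau_n)^2]\le\Delta_n+8$.*

*(b) If $\mathcal V'$ refines $\mathcal V$, and primes mark its quantities, then $z_n(\tau_n-\tau_n')_+^2\le\Delta_n'$.*

**Proof** (a) Let $F=\hat\tau-\tau_n\in[-1,1]$ and $J=\mathbb E[DF^2]$. Let $M_0=\sum_{v\notin S}p_v$ be the missing mass. Since $\sum_Sa_v=n\bar M_0$,
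$$J=\mathbb E[(\Phi-nM_0)F]+\mathbb E\Big[F\sum_S(a_v-\tau_n)\Big].$$
By Cauchy–Schwarz and Theorem 5, the second term is at most $\sqrt{J\Delta_n}$.

For the first term, draw one more point, and let $F'$ be $F$ computed from points $2,\dots,n+1$. Let $I$ be the event that point 1 shares its cell with none of points $2,\dots,n$. Let $I'\subset I$ be the same event for points $2,\dots,n+1$. By exchangeability, the first term equals
$$n\mathbb E[\mathbf 1_IF-\mathbf 1_{I'}F']\le n\mathbb E\big[\mathbf 1_I|F-F'|\big]+n\Pr(I\setminus I').$$
Replacing a point changes $\Phi$ by at most 2 and $D$ by at most 1, so $|F-F'|\le3/D$. The first summand is thus at most $3\mathbb E[\Phi/D]\le3$. The second is $\mathbb E\sum_vnp_v^2(1-p_v)^{n-1}\le1$. Hence $J\le4+\sqrt{J\Delta_n}$, which gives (a).

(b) For each seen $u\in\mathcal V$, let $v(u)\in\mathcal V'$ be the cell of the first sample point in $u$. Given $\xi$, a cell $v\subset u$ is selected with probability $s\mu_u$, where $s=p_v/p_u$. We have
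$$\partial_v(s\mu_u)=s(1-s)\mu_u+s^2\nu_{n,u}\ge s\nu_{n,u}.$$
Summing over $v$ and using (5) and (6) gives $\mathbb E\sum_{u\in S}a_{v(u)}\ge\tau_nz_n$. The selected cells are seen and distinct, so
$$(\tau_n-\tau_n')z_n\le\mathbb E\sum_{u\in S}(a_{v(u)}-\tau_n')\le\sqrt{z_n\Delta_n'}.\qquad∎$$

**Proof [Theorem 6]** Fix a level $\ell$. By (2),
$$|s_i-\tau_n(\mathcal V_i)|\le2\eta+\sum_{j\ge i}\Big(|\hat\tau(\mathcal V_j)-\tau_n(\mathcal V_j)|+\big(\tau_n(\mathcal V_i)-\tau_n(\mathcal V_j)\big)_+\Big).$$
Let $\Sigma_i$ be the sum of $(a_v-s_i)^2$ over seen $v\in\mathcal V_i$. A finer partition has at least as many seen cells, so Theorem 5 and Lemma 9 give
$$\mathbb E\Sigma_i=\mathcal O\Big(\eta^2Z_n+1+\sum_j\Delta_n(\mathcal V_j)\Big).\tag{9}$$
For $\ell=N$, omit the terms $j=2$. In that case $s_2=1$ and $\Sigma_2=0$.

Put $\hat R_u=s_2b_u-s_1$ and $\hat U_h=s_1d_h-s_0$. These weights normalize to $\hat q_h$. Since $s_{i+1}-s_i\ge\eta$, we have $\hat R_u\ge\eta b_u$ and $\hat U_h\ge\eta d_h$. By (3),
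$$R_u-\hat R_u=\sum_{v\text{ seen child of }u}(a_v-s_2)-(a_u-s_1),$$
and similarly for $U_h-\hat U_h$. Cauchy–Schwarz and (4) give
$$\sum_u\mathrm{kl}(R_u,\hat R_u)\le\frac2\eta(\Sigma_2+\Sigma_1),\qquad\sum_h\mathrm{kl}(U_h,\hat U_h)\le\frac2\eta(\Sigma_1+\Sigma_0).$$
If $\hat T_h$ is the total estimated weight at $h$, then
$$T_h\mathrm{KL}(q_h^*\|\hat q_h)=\sum_y\mathrm{kl}(R_{hy},\hat R_{hy})+\mathrm{kl}(U_h,\hat U_h)-\mathrm{kl}(T_h,\hat T_h).$$
Drop the last term, apply (9) and sum over levels. Each partition occurs at most twice, so $\mathcal E=\mathcal O(\delta_n)$.

For the textbook estimator the escape weight is $s_1d_h$. Since $s_0\le s_1\le1$,
$$\frac{(U_h-s_1d_h)^2}{s_1d_h}\le\frac{2(U_h-\hat U_h)^2}{\hat U_h}+\frac2{d_h}.$$
This gives the additional term stated after Theorem 3. ∎

### A.3 Proofs of Theorems 2 and 3

Condition on the data. Let $Q^*$ be the escape rule with laws $q_h^*$, and let $w^*$ be its candidate weights. Draw $x$ from $\bar\pi$ and run its walk.

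At level $N$ we have $T_x=n\bar\pi_x$. At lower levels, $T_h=\sum_{h':\,h'^-=h}U_{h'}$. By downward induction, the walk reaches $h$ with probability $T_h/n$, escapes from $h$ with probability $U_h/n$, and stops at $u$ with probability $R_u/n$. Here $R_\varnothing/n$ is the probability of a new word.

Now take any backoff weights $w$. The mean of $\log w$ under this walk is
$$\frac1n\Big(\sum_uR_u\log f(u)+\sum_hU_h\log\gamma(h)\Big).$$
By the definitions of $R$ and $U$, this is also the mean of $\log w$ at the longest seen gram of a pair drawn from $\bar p$. The equal split among unseen words cancels in differences of risks. Therefore
$$r_n(Q)-r_n(Q^*)=\mathbb E\sum_x\bar\pi_x\sum_uw^*(x,u)\log\frac{w^*(x,u)}{w(x,u)},\tag{10}$$
where the inner sum includes the shadowed candidates. For an escape rule the inner sum is a KL divergence, so $Q^*$ is indeed the best escape rule.

Let $\hat Q$ be the escape rule with laws $\hat q_h$. For it, (10) equals $\mathcal E$. Unrolling (1) shows that $Q^{\mathsf{KN}}_{xy}$ adds up the $\hat Q$-weights of all candidates for $y$. Hence $Q^{\mathsf{KN}}\ge\hat Q$ entrywise, and
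$$r_n(Q^{\mathsf{KN}})\le r_n(Q^*)+\mathcal E.\tag{11}$$

For general $Q$, split (10) in two. The unshadowed candidates have expected total weight $1-\omega_n$ under $w^*$, and at most 1 under $w$. Apply the log-sum inequality to the shadowed candidates. This gives
$$r_n(Q)-r_n(Q^*)\ge\mathbb E\sum_{x,y}\bar\pi_x\,\mathrm{kl}(Q^*_{xy},Q_{xy})-\omega_n-\omega_n\log\frac{\mathrm{ov}(Q)}{\omega_n}.\tag{12}$$
Since $1+\log s\le s$, the right side is at least $-\mathrm{ov}(Q)$. With (11) and Theorem 6, this proves Theorem 2.

By (4), the expected squared Hellinger distance between the walks of $Q^*$ and $\hat Q$ is at most $\mathcal E$. Consequently,
$$\omega_n\le2\,\mathrm{ov}(\hat Q)+2\mathcal E,\qquad\mathrm{ov}(\hat Q)\le2\omega_n+2\mathcal E.$$
As a backoff estimator, $Q^{\mathsf{KN}}$ has the same $\gamma$ as $\hat Q$ and the larger weights $f(hy)=Q_\ell(y|h)$. So $\mathrm{ov}(\hat Q)\le\mathrm{ov}(Q^{\mathsf{KN}})$, which proves the bound on $\omega_n$.

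Finally, $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b$, so $\mathrm{Hel}^2(\hat Q,Q^{\mathsf{KN}})\le\mathrm{ov}(\hat Q)$. It follows that $\mathrm{Hel}^2(Q^*,Q^{\mathsf{KN}})\le6\mathcal E+4\omega_n$. The first term on the right of (12) is therefore at least
$$\mathrm{Hel}^2(Q,Q^*)\ge\tfrac12\mathrm{Hel}^2(Q,Q^{\mathsf{KN}})-6\mathcal E-4\omega_n.$$
Combining this with (11) proves Theorem 3. ∎

### A.4 Proof of Theorem 4

Use two groups of words, of sizes $k_1=\lceil\frac n2e^{\sigma^2/2}\rceil$ and $k_2=n^2$. In group $i$ let $p_y\propto e^{\sigma g_y}/k_i$. Fix $\sigma$ and let $n\to\infty$. By the law of large numbers, the mass of each group tends to $\frac12$. In group 1, $np_y=(1+o(1))e^{\sigma g_y-\sigma^2}$. In group 2, $n\sum p_y^2\to0$ in probability.

Let $I_i$ be the set of words in group $i$ seen exactly once. Then $|I_2|/n\to\frac12$ in probability. Hence $Z_n\ge(\frac12-o(1))n$, and $|I_1|\le2|I_2|$ with probability tending to one. By bounded convergence and a Gaussian change of measure,
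$$\mathbb E\,p(I_2)\to0,\qquad\mathbb E\,p(I_1)\to\tfrac12\mathbb E\big[e^{\sigma g}\exp(-e^{\sigma g})\big]\ge c/\sigma.$$
The last inequality comes from the event $|g|\le1/\sigma$.

By (8), the bound $\mu_y\le np_y$, and (5),
$$\Delta_n(\mathcal U_1)\le n\,\mathbb E\sum_yp_y(A_y-1)^2=n\Big(\sigma^{-2}+\mathbb E\sum_y(2p_y^3-p_y^2)\Big)=n\big(\sigma^{-2}+o(1)\big).$$
Also $\Delta_n(\mathcal H_1)=\sigma^{-2}$. So $\varepsilon_n\le2/\sigma$ for large $n$.

The risk averaged over all relabelings is minimized by the posterior mean $\tilde Q$ of the mixed prior. It has the same risk under each relabeling, and it gives equal probability to words with equal counts. By (10), $r_n(\tilde Q)-r_n(Q^*)\ge\mathrm{Hel}^2(\tilde Q,Q^*)$.

Put $e_i=\big|\sqrt{\bar p(I_i)}-\sqrt{\tilde Q(I_i)}\big|$. Since $Q^*=\bar p$ on seen words, the Hellinger term is at least $\mathbb E[e_1^2+e_2^2]$. When $|I_1|\le2|I_2|$ we have $\tilde Q(I_1)\le2\tilde Q(I_2)$, and so
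$$\bar p(I_1)\le3e_1^2+6e_2^2+6\bar p(I_2).$$
Taking expectations shows that the regret is at least $c/\sigma$, for a smaller $c$. Since $Z_n\le n$, the theorem follows. ∎

### A.5 Proof of Theorem 7

Here $S$ is the set of seen pairs $u=xy$, and $\tau_n,\Delta_n$ refer to $\mathcal U_2$. The next lemma shows that the seen types, weighted by their discounts, act as a sample of the unseen mass.

**Lemma 10** *Let $\mathcal F$ be a finite set of functions on pairs, bounded in absolute value by $\Lambda$. Let $\phi\in\mathcal F$ depend on the data, and put $M'=\log(n\sigma|\mathcal F|)+2$. Then*
$$\mathbb E\sum_{u\notin S}np_u\phi_u\le\mathbb E\sum_{u\in S}a_u\phi_u+\Lambda\big(3\sqrt{Z_nM'}+M'\big).$$

**Proof** Condition on all weights except those of the pairs. Then $p_u\propto\theta_u=\lambda_ue^{\sigma g_u}$, with $\lambda_u$ fixed. For $t>0$ and a vector $s$, define
$$\Psi_s=\sum_{u\notin S}(1-e^{-s_u})t\theta_u-\sum_{u\in S}\Big(s_uA_u+\frac{s_u^2}{2\sigma^2}\Big).$$
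Suppose first that $t$ is fixed and that, given $g$, the counts are independent Poisson variables with means $t\theta_u$. Then $\mathbb Ee^{\Psi_s}$ factors over $u$. By the Gaussian shift formula, each factor is
$$\mathbb E\exp(-t\theta_ue^{-s_u})+\mathbb E\big[1-\exp(-t\theta_ue^{-s_u})\big]=1.$$

Return to $n$ samples. Introduce $t=\Gamma/\sum_u\theta_u$, with an independent $\Gamma\sim\mathrm{Gamma}(n,1)$, as in James et al. (2009). Given $g$, the joint density of $\log t$ and the counts is
$$n\prod_u\frac{(t\theta_u)^{C_u}e^{-t\theta_u}}{C_u!}\quad\text{on }\Big\{\sum_uC_u=n\Big\}.$$
Dropping the restriction gives $\mathbb E[\rho(\log t)e^{\Psi_s}]\le n$ for every probability density $\rho$.

The function $\log\sum\theta_u$ is $\sigma$-Lipschitz in $g$, and $\mathrm{Var}\log\Gamma<2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\log t\le3\sigma^2$. Take $\rho$ Gaussian with mean $\mathbb E\log t$ and variance $3\sigma^2$, so that $-\mathbb E\log\rho(\log t)\le\log\sigma+2$. Summing over $\mathcal F$ and applying Jensen's inequality gives $\mathbb E\Psi_{\kappa\phi}\le M'$ for every fixed $\kappa$. We may now remove the conditioning.

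Let $0<\kappa\le1/\Lambda$. We have $1-e^{-s}\ge s-s^2$ for $|s|\le1$. Also $t\theta_u=\Gamma p_u$ and $\mathbb E\sum_{u\notin S}np_u\le Z_n$. These give
$$\mathbb E\sum_{u\notin S}np_u\phi_u-\mathbb E\sum_{u\in S}A_u\phi_u\le2\kappa\Lambda^2Z_n+M'/\kappa.$$
Take $\kappa=\Lambda^{-1}\min\{1,\sqrt{M'/Z_n}\}$ and use (6). ∎

**Proof [Theorem 7]** Divide row $x$ of $Q$ by $1+\gamma(x)\sum_yG_{xy}B_{xy}$. This raises the risk by at most $\mathrm{ov}(Q)$. Afterwards the seen entries and $\gamma(x)$ sum to at most one.

The log-loss now splits into the choice between emitting and escaping, and the choice of a word after escaping. For $Q^{\mathsf{PLR}}$ the same split is an upper bound, because interpolation only increases the seen entries. By Theorem 6, its excess loss on the first choice is $\mathcal O(\delta_n)$. The normalizer $1+\eta$ costs at most $\eta Z_n/n$. It remains to bound
$$J=\mathbb E\sum_{xy\notin S}np_{xy}\log\frac{G_{xy}+\eta q_y}{\hat G_{xy}+\eta q_y}.$$

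*Truncation.* For $G=WH$, let $\tilde H$ be the average of the rows of $H$, so that $G_{xy}\le m\tilde H_y$. Define
$$\psi^G_{xy}=\log\Big(\eta+\min\Big\{\frac{G_{xy}}{q_y},\frac m\eta\Big\}\Big),\qquad\chi^G_y=\log\Big(1+\frac{\eta\tilde H_y}{q_y}\Big).$$
Then $0\le\log(\eta+G_{xy}/q_y)-\psi^G_{xy}\le\chi^G_y$. Put $\phi=\psi^G-\psi^{\hat G}$, which is bounded by $\Lambda=4\log(m/\eta)$. The optimality of $\hat G$ gives
$$\sum_S\phi_u\le\sum_yb_y\chi_y^{\hat G}\le\eta(D+k).\tag{13}$$
For every word $y$, seen or not, let $R_y=\sum_{x:\,xy\notin S}n\bar p_{xy}$. Identity (3) holds for all these words, and
$$J\le\mathbb E\sum_{u\notin S}np_u\phi_u+\mathbb E\sum_yR_y\chi_y^G.\tag{14}$$

*The second term of (14).* Let $\tilde R_y=(\tau_n+\eta)(b_y+1)$. By (4),
$$\sum_yR_y\chi^G_y\le\sum_y\mathrm{kl}(R_y,\tilde R_y)+2\eta(D+k).$$
By (3), (4) and Cauchy–Schwarz,
$$\mathrm{kl}(R_y,\tilde R_y)\le\frac2\eta\sum_{x:\,xy\in S}(a_{xy}-\tau_n-\eta)^2+\frac{4a_y^2}\eta+6.$$
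Since $\mathbb Ea_y^2\le\sigma^{-2}\le\eta$, Theorem 5 bounds the second term by $\mathcal O(n\delta_n+k)$.

*The first term of (14).* The vector $q$ takes at most $(n+1)^k$ values, and $\psi^G_{xy}$ is $\frac{n+k}{\eta}$-Lipschitz in $G_{xy}$. Round the factors of $G$ and $\hat G$ down to multiples of $\eta/(4mn(n+k))$. This changes $\phi$ by at most $1/n$ in each entry. The rounded function $\phi'$ lies in a fixed family with $M'=\mathcal O(M)$.

Replacing $\phi$ by $\phi'$ changes the left side of (13) and the first term of (14) by at most 1 each. Theorem 5 gives
$$\mathbb E\sum_Sa_u\phi'_u\le\eta(Z_n+k)+1+\Lambda\sqrt{Z_n\Delta_n}.$$
Now $\sqrt{Z_n\Delta_n}\le\eta Z_n+\Delta_n/\eta=\mathcal O(n\delta_n)$. Lemma 10 therefore yields $J=\mathcal O\big(\Lambda(n\delta_n+\sqrt{Z_nM}+M)\big)$. ∎

### A.6 Proof of Proposition 8

Fix $\sigma$ and let $k\to\infty$. Let $g_1,g_2,g_3$ be independent standard Gaussians, representing a context, a word and their pair. Put
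$$t=e^{\sigma(g_1+g_2+g_3)-9\sigma^2/4},\qquad\mu(g_1)=\mathbb E[1-e^{-t}\mid g_1],\qquad\nu(g_1)=\mathbb E[te^{-t}\mid g_1].$$

*Limits.* By the law of large numbers, the normalizer is $(1+o(1))k^2e^{3\sigma^2/2}$ after cancelling the weight of the empty context. So $np_{xy}$ is asymptotically $t$, and $Z_n/k^2\to\mathbb E[1-e^{-t}]$. In particular, $\log(n/Z_n)=\mathcal O(\sigma^2)$.

Within a row, the law of large numbers gives
$$\frac{d_x}k-\mu(g_x)\to0,\qquad\frac1k\sum_{y:\,C_{xy}=0}np_{xy}-\nu(g_x)\to0.$$
Both limits hold in $L^1$, since the second moments are bounded. The function $\mu$ is continuous and strictly increasing, so $\nu(g_x)$ is asymptotically a function of the data. Taking posterior means gives $U_x/k-\nu(g_x)\to0$ in $L^1$. Likewise $R_y/k-\nu(g_y)\to0$.

The walk of $Q^*$ starts at $x$, escapes and emits $y$ with probability $U_xR_y/(n\sum_{x'}U_{x'})$. Its total probability of escaping from level 2 has mean $\tau_nZ_n/n$. Given an escape, in the limit, $g_x$ and $g_y$ are independent Gaussians reweighted by $\nu$, while $g_{xy}$ is an independent standard Gaussian.

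*Reweighted laws.* Reweight $(g_1,g_2,g_3)$ by $F(t)$, where $F(t)$ is $1-e^{-t}$ or $te^{-t}$. Put $\zeta_i=g_i-\frac34\sigma$ and $s=\sum_i\zeta_i$, so that $t=e^{\sigma s}$. The density of $\zeta$ is proportional to
$$e^{-|\zeta|^2/2}\,t^{-3/4}F(t).$$
The factor $t^{-3/4}F(t)$ is at most $e^{-\sigma|s|/4}$, and is bounded below on $|s|\le1/\sigma$. Thus $\Pr(|s|>a)=\mathcal O(e^{-a^2/6})$. The components orthogonal to $(1,1,1)$ remain standard Gaussian. So each $\zeta_i$ is sub-Gaussian with absolute constants.

With $F=1-e^{-t}$, equation (8) and dominated convergence give $\tau_n=\frac34+\mathcal O(1/\sigma)$ and $\Delta_n(\mathcal U_2)=\mathcal O(Z_n/\sigma^2)$. For the other partitions, (8) gives $\Delta_n\le k/\sigma^2=o(Z_n)$. Hence $\delta_n=\mathcal O(Z_n/(\sigma n))$. The additional term for the textbook estimator is at most $(k+1)/n$, which is negligible.

With $F=te^{-t}$, we see that given an escape, $g_x+g_y+g_{xy}\le2\sigma$ except with probability $\mathcal O(e^{-c\sigma^2})$. On that event $t\le e^{-\sigma^2/4}$, which bounds the probability that the pair is seen. Therefore $\omega_n=\mathcal O(e^{-c\sigma^2})Z_n/n$, and
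$$\omega_n\log(e+2/\omega_n)=\mathcal O\big(Z_n/(\sigma n)\big).$$
Since $\mathrm{ov}(Q)\le2$, Theorem 3 proves the first inequality.

*Frequency backoff.* Under the word frequencies $C_y/n$, the law of $g_y$ tends to $\mathcal N(\sigma,1)$. Call $y$ *heavy* if $g_y>\frac78\sigma$, and *light* otherwise. With probability tending to one, the light words have total frequency at most $\epsilon=e^{-\sigma^2/128}$. We restrict to this event.

Call $x$ *good* if the heavy words not seen after $x$ have total frequency at least $\frac12$. Because $\frac78+1<\frac94$, the law of large numbers shows that for large $\sigma$ all but $o(k)$ contexts with $g_x\le\frac78\sigma$ are good.

Consider the unseen pairs $xy$ with $x$ good and $y$ a seen word. Let $E_+$ contain those with $y$ heavy, and $E_-$ those with $y$ light. Weighting rows by $\bar\pi$, we have $Q(E_-)\le2\epsilon Q(E_+)$ for any choice of $\gamma$. By the limits above, $\mathbb EQ^*(E_-)\ge Z_n/(2n)$ and $\mathbb EQ^*(E_+)\le Z_n/n$.

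Apply the last inequality of (4), with $s=\log\frac1{4\epsilon}$ on $E_-$ and $s=-\log2$ on $E_+$. The terms involving $Q$ contribute at least $\frac12Q(E_+)-\frac1{4\epsilon}Q(E_-)\ge0$. Hence
$$\mathbb E\sum_{x,y}\bar\pi_x\,\mathrm{kl}(Q^*_{xy},Q_{xy})\ge\frac{Z_n}n\Big(\frac12\log\frac1{4\epsilon}-\log2\Big)\ge c\,\sigma^2\frac{Z_n}n.$$
The second inequality now follows from (11) and (12). ∎
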